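\documentclass[a4paper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[noend]{algpseudocode}
\usepackage{algorithm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{claim}{Claim}
\newtheorem{result}{Result}
\newcommand{\R}{\mathbb{R}}
\newcommand{\mcU}{\mathcal{U}}
\newcommand{\diam}{\operatorname{diam}}

\title{A Dichotomy for Equilibria in Directed Preference Games\\
on Convex Strategy Spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the preference games of Chierichetti, Kleinberg and Oren, each player in a
social network picks a point of a metric space, minimising her weighted
distance to her preferred point and to her neighbours. Lolakapuri et al.\
(IJCAI '19) computed pure equilibria in directed networks when the space is a
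tree or a product of paths, and asked which other spaces admit efficient
algorithms. We answer this question for directed networks on every compact
convex subset of a finite-dimensional normed space, where pure equilibria always
exist. If in some coordinates the norm is $\ell_1$ and the set is described by
linear inequalities in at most two variables each, then an exact equilibrium can
be found in polynomial time. On every other such set, finding an
$\varepsilon$-equilibrium is PPAD-complete for a constant $\varepsilon>0$ that
depends on the space, even in unweighted networks of constant degree.

The reason is that players who only try to agree can still compute. In any
finite-dimensional normed space of dimension at least two that is not an
$\ell_1$-sum of smaller spaces, acyclic networks of such players approximate
every continuous map on a compact set. We also show that exact equilibria of
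weighted directed games are FIXP-hard in the Euclidean plane, and that
$2$-approximate equilibria exist and can be found in polynomial time in every
finite metric space.
\end{abstract}

\section{Introduction}

People who form opinions in a social network are pulled both by their own
convictions and by those they listen to. The \emph{discrete preference games} of
Chierichetti, Kleinberg and Oren~\cite{CKO} model this with two ingredients, a
network of players and a metric space of strategies. A player pays her weighted
distance to her preferred strategy and to the strategies of her neighbours. Her
best response is thus a weighted median.

Lolakapuri, Bhaskar, Narayanam, Parija and Dayama~\cite{LBNPD} studied the
complexity of pure equilibria in these games. They proved PLS-completeness for
undirected networks, and gave a directed network with no equilibrium. For tree
metrics and products of paths they gave polynomial-time algorithms, which work
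in weighted directed networks too. Their first open problem asks which other
metric spaces admit an efficient algorithm. Ishizuka and Kamiyama~\cite{IK}
returned to this question. Among other results, they bounded best-response
dynamics for unweighted undirected games on the discrete metric, and showed that
games on $\ell_1$-products split into games on the factors.

Many natural strategy spaces are convex sets with a norm. A strategy may be a
place to live, in which case players move to the geometric median of their
neighbours; this is one of the motivating examples in~\cite{LBNPD}. It may also
be a division of a budget, a probability distribution, or a position on several
issues. We study the same cost functions on such spaces, and drop the word
`discrete'.\footnote{These games are unrelated to the fractional preference
games of~\cite{KPRST}.}

Here there are several reasons to expect efficient algorithms. Costs are convex,
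so pure equilibria always exist~\cite{Rosen}. In undirected networks they can be
approximated by minimising a convex potential. In directed networks on the real
line, weighted-median dynamics with random updates converge almost
surely~\cite{MHCBD}. With squared Euclidean distances, equilibria solve a linear
system~\cite{BKO}. We show that, nevertheless, the directed problem is hard on
every convex space that is not closely related to a product of paths.

The closest earlier classification is due to Karzanov~\cite{Karzanov} and
Hirai~\cite{Hirai}. They determined the finite metrics for which the minimum
$0$-extension problem, which amounts to minimising the potential of an
undirected game, is polynomial-time solvable. Directed games need not have a
potential. PPAD-hardness is known for general concave games~\cite{PVZ}, for
public goods games in directed networks~\cite{PP}, and for affine variational
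inequalities over non-Euclidean $\ell_p$ balls of growing dimension~\cite{APY}.
In those problems an instance can state directly that one variable should move
against another. In a preference game, every term of every cost is an attraction.

\subsection*{Our Contribution}

We summarise the results here and give the formal statements later. A
\emph{convex space} is a compact convex subset $K$ of a finite-dimensional
normed space. By passing to the affine hull, we assume that $K$ has nonempty
interior. We call $K$ \emph{pairwise $\ell_1$} if there are linear coordinates
in which the norm is $\ell_1$ and $K$ is the solution set of a (possibly
infinite) family of linear inequalities, each involving at most two coordinates.

\begin{result}
If a convex space is pairwise $\ell_1$, then an exact equilibrium of any
weighted directed game on it can be computed in polynomial time. For every other
convex space there is an $\varepsilon>0$ for which finding an
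$\varepsilon$-equilibrium is PPAD-complete, even in unweighted directed networks
of constant degree.
\end{result}

The easy spaces include boxes with the $\ell_1$ norm, all planar convex bodies
with the $\ell_1$ or $\ell_\infty$ norm, and distributions over finitely many
points of a line with the earth mover's distance (use cumulative probabilities
as coordinates). The hard spaces include every convex body in $\ell_p^k$ with
$1<p<\infty$ and $k\ge2$, every convex body in $\ell_\infty^k$ with $k\ge3$, and
distributions over three or more outcomes with the total variation distance.
Even with the $\ell_1$ norm, the budget set $\{x\ge0: x_1+x_2+x_3\le1\}$ is
hard.

The algorithm is an adaptation of the one in~\cite{LBNPD}. Our main contribution
is the converse, which needs no smoothness or other assumption on the norm.
Hardness also holds on every sufficiently dense finite subset of a hard space.
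Thus a fine square grid is easy with the $\ell_1$ distance and hard with the
Euclidean distance.

The reduction rests on a way of doing arithmetic with medians, which gives more
than hardness.

\begin{result}
In a finite-dimensional normed space of dimension at least two that is not an
$\ell_1$-sum of two nonzero subspaces, acyclic networks of best-responding
players approximate every continuous map on a compact set.
\end{result}

On the line, in contrast, medians are monotone and nonexpansive. For exact
equilibria we obtain a further lower bound.

\begin{result}
On any planar convex body with a strictly convex norm, such as the Euclidean
norm, computing an exact equilibrium of a weighted directed game is FIXP-hard.
\end{result}

Result~1 also makes it PPAD-hard to find a profile in which every player's cost
is within a factor $1+\varepsilon$ of her best response, for a small constant
$\varepsilon$. Our last result shows that a factor of two can always be reached,
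including in the hard instances and the nonexistence example of~\cite{LBNPD}.

\begin{result}
Every weighted directed game on a finite or compact metric space has a
$2$-approximate equilibrium. It can be found with at most one median computation
per player.
\end{result}

\section{Preliminaries}

We use the general model of~\cite{LBNPD}. There are $n$ players, who are the
vertices of a directed \emph{neighbourhood graph} without loops, and a metric
space of strategies with distance $d$. Player $i$ puts weight $w_{ij}\ge0$ on
each out-neighbour $j\in N_i$, and weight $p_i(s)\ge0$ on each of finitely many
\emph{preferred strategies} $s$. Her cost in the profile $z$ is
\[
c_i(z)=\sum_s p_i(s)\,d(s,z_i)+\sum_{j\in N_i}w_{ij}\,d(z_i,z_j).
\]
Let $W_i>0$ be the sum of all her weights. Dividing by $W_i$ gives her
\emph{normalised} weights. The game is \emph{unweighted with parameter $\alpha$}
if each player has one preferred strategy, of weight $\alpha$, and every edge
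has weight $1-\alpha$. These are the costs of~\cite{CKO}.

The \emph{regret} of player $i$ is
$\bigl(c_i(z)-\inf_x c_i(x,z_{-i})\bigr)/W_i$. A profile is an
\emph{$\varepsilon$-equilibrium} if all regrets are at most $\varepsilon$, and
an \emph{equilibrium} if they are zero. It is a \emph{$\rho$-approximate
equilibrium} if $c_i(z)\le\rho\,c_i(x,z_{-i})$ for all $i$ and $x$. On a convex
space $K$, a $(1+\varepsilon/\diam K)$-approximate equilibrium is an
$\varepsilon$-equilibrium. We often use two simple facts.
\begin{itemize}
\item[(P1)] Moving every player and every preferred strategy by at most $\tau$
changes each regret by at most $3\tau$.
\item[(P2)] On $K$, changing a player's normalised weights by at most $\tau$ in
total changes her regret by at most $2\tau\diam K$.
\end{itemize}

A convex space is fixed, and is not part of the input. Weights and strategies
are given by rational numbers in fixed coordinates. For a pairwise $\ell_1$
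space these are the coordinates in the definition. For fixed $\varepsilon>0$,
finding an $\varepsilon$-equilibrium is in PPAD. Indeed, we can replace $K$ by
an inscribed rational polytope and the norm by a rational polyhedral norm,
changing regrets by at most $\varepsilon/2$. The result is a concave game with
piecewise linear utilities, and finding approximate equilibria of concave games
is in PPAD~\cite{PVZ}.

For hardness we use \textsc{Pure-Circuit}. An instance is a set of nodes and a
set of constraints, each on three distinct nodes, such that every node is an
output of exactly one constraint. A solution gives each node a value in
$\{0,1,\bot\}$ and satisfies the following.
\begin{itemize}
\item NOR has two inputs and one output. If both inputs are $0$, the output is
$1$. If some input is $1$, the output is $0$.
\item PURIFY has one input and two outputs. At least one output is in $\{0,1\}$.
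If the input is in $\{0,1\}$, both outputs equal it.
\end{itemize}
This problem is PPAD-complete, even if each node appears in a constant number of
constraints~\cite[Theorem~2.1 and Remark~2]{DFHM}.

Finally, let $Z$ be a finite-dimensional normed space. A unit vector $v$ is
\emph{exposed} if there is a linear function $\ell_v$ with $\ell_v(x)\le\|x\|$
for all $x$, and with equality exactly on the ray $\R_+v$. The set $E$ of
exposed vectors is symmetric, and by Straszewicz's theorem the unit ball is its
closed convex hull~\cite[Theorems~18.6 and~18.7]{Rock}. We call $v\in E$
\emph{redundant} if $E\setminus\{v,-v\}$ spans $Z$.

If the norm is not $\ell_1$ in any linear coordinates, then a redundant vector
exists. To see this, choose a basis inside $E$. If $E$ contained only the basis
vectors and their negatives, the norm would be $\ell_1$ in that basis. Any
further vector of $E$ is redundant.

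\section{Hardness of Equilibria on Convex Spaces}

Our main theorem is the following.

\begin{theorem}\label{thm:hard}
Let $K$ be a convex space that is not pairwise $\ell_1$. There is an
$\varepsilon>0$ such that, for every fixed rational $\alpha\in(0,1)$, finding an
$\varepsilon$-equilibrium of an unweighted directed game on $K$ with parameter
$\alpha$ is PPAD-complete. This holds even if all in-degrees and out-degrees are
bounded by a constant depending on $K$ and $\alpha$.
\end{theorem}

We first work under two assumptions: that players may choose any point of a
normed space $Z$, and that they may have arbitrary weights and several preferred
strategies. Section~\ref{sec:compute} shows what such players can compute.
Section~\ref{sec:reduction} gives the reduction and then removes both
assumptions.

\subsection{Computing with medians}\label{sec:compute}

Fix a finite-dimensional normed space $Z$. A \emph{gate} is a player with cost
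\[
g(x;y)=\sum_s p(s)\|x-s\|+\sum_j w_j\|x-y_j\|,
\qquad\text{where }\ \sum_s p(s)\ge2\sum_jw_j .
\]
Here $x$ is her strategy and the $y_j$ are the strategies of her neighbours. The
inequality on the weights will be used later to keep best responses bounded. A
\emph{circuit} is a finite acyclic network of gates on top of some input nodes,
with one node marked as the output. A \emph{$\delta$-run} places every node in
$Z$ so that each gate has regret at most $\delta$.

Let $D\subset Z^m$ be compact. A continuous map $F:D\to Z$ is \emph{realisable}
if for every $\eta>0$ there are a circuit and a \emph{tolerance} $\delta>0$ with
the following property. For all $y\in D$, in every $\delta$-run whose inputs are
within $\delta$ of $y_1,\dots,y_m$, the output is within $\eta$ of $F(y)$. A map
on a larger set is realisable if its restriction to each compact subset is.

Constant maps and the maps $y\mapsto y_j$ are realisable, and so is a uniform
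limit of realisable maps. A composition of realisable maps is realisable: choose
the outer circuit first, and use its tolerance as the accuracy of the inner
circuits.

We begin with the costs that preferred strategies alone can produce. Let $\mcU$
be the set of functions on $Z$ that are limits, uniformly on bounded sets, of
finite sums
\[
\text{constant}+\sum_sp(s)\|x-s\|,\qquad p(s)\ge0 .
\]
This is a cone of convex functions. It is closed under such limits, under
translations, and under the substitution $x\mapsto x/T$ for $T>0$.

\begin{claim}\label{cl:unary}
The cone $\mcU$ contains all linear functions. There is an inner product on $Z$,
with norm $|\cdot|$, such that $\mcU$ contains $|x-c|^2$ for every $c\in Z$. The
sums that approximate a member of $\mcU$ can be taken to have arbitrarily large
total weight.
\end{claim}

\begin{proof}
The norm is differentiable on a dense set~\cite[Theorem~25.5]{Rock}. Let $e$ be
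a point of differentiability, with derivative $\lambda_e$. Then
$\|x+Te\|-T\|e\|\to\lambda_e(x)$ as $T\to\infty$, uniformly on bounded sets. So
$\lambda_e$ and $\lambda_{-e}=-\lambda_e$ are in $\mcU$. If $x\ne0$ and $e$ is
close to $x$, then $\lambda_e(x)\ge\|e\|-\|e-x\|>0$. Hence the $\lambda_e$ span
the dual space, and $\mcU$ contains all linear functions. Also, for any fixed
$M$, the function $M(\|x+Te\|+\|x-Te\|-2T\|e\|)$ tends to zero. Adding it raises
the total weight by $2M$, which proves the last statement.

Now fix Euclidean coordinates, let $\gamma$ be the standard Gaussian density,
and put $f(x)=\int\|x-s\|\gamma(s)\,ds$. Approximating $\gamma$ by finitely
supported measures shows that $f\in\mcU$. The function $f$ is smooth and even.
Its second derivative at $0$ in a Euclidean unit direction $a$ is
$\int\|s\|\,\partial_a^2\gamma(s)\,ds$. Consider a line $s_0+ta$ with $s_0$
perpendicular to $a$. On it, $\gamma$ is a positive multiple of the
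one-dimensional Gaussian density $\gamma_1(t)$, and $\phi(t)=\|s_0+ta\|$ is
convex with slope increasing from $-\|a\|$ to $\|a\|$. Integrating by parts
twice,
\[
\int\phi\,\gamma_1''\,dt=\int\gamma_1\,d\phi'>0 .
\]
So the Hessian of $f$ at $0$ is positive definite, and we take it as the inner
product. Then $2T^2(f(x/T)-f(0))\to|x|^2$ uniformly on bounded sets, and
translation gives $|x-c|^2$.
\end{proof}

From now on, orthogonality and nearest points refer to this inner product. An
\emph{ideal cost} is a function $h(x;y)=f(x)+\sum_jw_j\|x-y_j\|$ with $f\in\mcU$
and $w_j\ge0$.

\begin{claim}\label{cl:ideal}
Let $h_0,h_1$ be ideal costs and let $F:D\to Z$ be continuous, with $D$ compact.
Suppose that for each $y\in D$, the point $F(y)$ minimises $h_0(\cdot;y)$, and
is the unique minimiser of $h_1(\cdot;y)$ among the minimisers of
$h_0(\cdot;y)$. Then $F$ is realisable.
\end{claim}

\begin{proof}
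Fix $\eta>0$ and let $S$ be the compact set
$\{(x,y):y\in D,\ \|x-F(y)\|=\eta\}$. For $r=0,1$ put
$\Delta_r=h_r(x;y)-h_r(F(y);y)$. On $S$ we have $\Delta_0\ge0$, and $\Delta_1>0$
wherever $\Delta_0=0$. So $\Delta_0$ is bounded away from zero on the compact
subset where $\Delta_1\le0$. It follows that $M\Delta_0+\Delta_1\ge2\kappa$ on
$S$, for some $M,\kappa>0$.

In the ideal cost $Mh_0+h_1$, replace the part in $\mcU$ by a close enough
finite sum of large total weight. This gives a gate $g$ and a $\delta>0$ such
that
\[
g(x;y')\ge g(F(y);y')+\kappa
\]
for all $(x,y)\in S$ and all $y'$ within $\delta$ of $y$. Since $g$ is convex in
$x$, the inequality also holds when $\|x-F(y)\|>\eta$. Decrease $\delta$ until
its product with the total weight of $g$ is below $\kappa$. Then every strategy
with regret at most $\delta$ is within $\eta$ of $F(y)$.
\end{proof}

Let $P_v$ be the orthogonal projection onto the hyperplane orthogonal to $v$.

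\begin{claim}\label{cl:basic}
Let $v,v'\in E$ be non-parallel. The following maps are realisable:
\begin{enumerate}
\item[(a)] $tv\mapsto\max(t,0)\,v$, on the line $\R v$;
\item[(b)] $y\mapsto P_vy$;
\item[(c)] the map sending a pair $(y,y')$ with
$y-y'\in\operatorname{span}(v,v')$ to the point where the lines $y+\R v$ and
$y'+\R v'$ meet.
\end{enumerate}
\end{claim}

\begin{proof}
Let $R_v(x;y)=\|x-y\|-\ell_v(x-y)$. This function is nonnegative, and vanishes
exactly when $x$ is on the ray $y+\R_+v$. Up to a term that does not involve
$x$, it is an ideal cost. Apply Claim~\ref{cl:ideal} with $h_0=R_v$ and
$h_1=|x-c|^2$. We realise the map $G_{v,c}$ that sends $y$ to the point of
$y+\R_+v$ nearest to $c$. Its special case $G_{v,0}$ gives (a).

On a given compact set, and for $T$ large, we have $G_{-v,-Tv}(y)=P_vy-Tv$. Call
this point $\bar y$. Then $G_{v,0}(\bar y)=P_vy$, which gives (b). For (c),
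define $\bar y'$ in the same way from $y'$ and $v'$. For $T$ large, the meeting
point lies on both rays $\bar y+\R_+v$ and $\bar y'+\R_+v'$. It is then the only
zero of $R_v(x;\bar y)+R_{v'}(x;\bar y')$, and Claim~\ref{cl:ideal} applies with
$h_1=0$.
\end{proof}

So far everything holds for the $\ell_1$ norm as well. The next claim separates
it from all other norms. We slide a segment to the origin through a sequence of
parallelograms, while one endpoint follows Kaczmarz's cyclic
projections~\cite{Kaczmarz}.

\begin{claim}\label{cl:subtract}
If $v\in E$ is redundant, then the map $(y,y+tv)\mapsto tv$, for $y\in Z$ and
$t\in\R$, is realisable.
\end{claim}

\begin{proof}
Choose a basis $v_1,\dots,v_k$ in $E\setminus\{v,-v\}$. From the pair
$(y,y+tv)$, compute $P_{v_1}y$. The line through this point in direction $v$
meets the line through $y+tv$ in direction $v_1$ at $P_{v_1}y+tv$. So by
Claim~\ref{cl:basic} we can pass to the pair $(P_{v_1}y,\,P_{v_1}y+tv)$. Repeat
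this with $v_2,\dots,v_k$, and then cyclically. With $A=P_{v_k}\cdots P_{v_1}$,
the map $(y,y+tv)\mapsto A^Ny+tv$ is realisable for every $N$.

An orthogonal projection strictly shortens every vector that it does not fix. So
$|Ay|=|y|$ only if $y$ is orthogonal to the whole basis, that is, only if $y=0$.
Hence $A$ has operator norm less than one, and $A^Ny+tv\to tv$ uniformly on
compact sets.
\end{proof}

Represent a number $t$ by the point $tv$, where $v$ is redundant.
Claim~\ref{cl:subtract} sends $(sv,tv)$ to $(t-s)v$, and
Claim~\ref{cl:basic}(a) takes positive parts. Therefore
\begin{equation}\label{eq:arith}
\text{every function built from constants, $+$, $-$, $\max$ and $\min$ is
realisable on $\R v$.}
\end{equation}
This is all that the reduction needs. Before giving it, we show how far the
method goes. We say that $Z$ is an \emph{$\ell_1$-sum} of $Z_1$ and $Z_2$ if
$Z=Z_1\oplus Z_2$ and $\|x_1+x_2\|=\|x_1\|+\|x_2\|$ for all $x_1\in Z_1$ and
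$x_2\in Z_2$. In that case each player chooses her two components independently,
so no information can pass from one to the other. In dimension two or more, this
is the only obstacle.

\begin{theorem}\label{thm:universal}
Let $Z$ be a finite-dimensional normed space of dimension at least two that is
not an $\ell_1$-sum of two nonzero subspaces. Then every continuous map from a
compact subset of $Z^m$ to $Z$ is realisable.
\end{theorem}

\begin{proof}
The set $E$ is not contained in the union of two nonzero complementary
subspaces. Otherwise the unit ball would be the convex hull of its sections by
these subspaces, and $Z$ would be their $\ell_1$-sum. This has two consequences.
First, every $v\in E$ is redundant. Second, the graph on $E$ that joins
non-orthogonal vectors is connected.

By Claims~\ref{cl:basic}(b) and~\ref{cl:subtract}, the orthogonal projection
$Q_vy=y-P_vy$ onto $\R v$ is realisable for each $v\in E$. Composing these
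projections along a path in the graph, we realise a nonzero linear map from
$\R v$ to $\R v'$ for all $v,v'\in E$.

Fix $v\in E$, and let $\Lambda$ be the set of $\lambda$ for which
$tv\mapsto\lambda tv$ is realisable. It is a closed additive subgroup of $\R$,
and it is closed under products. By connectivity, some $v'\in E$ is neither
parallel nor orthogonal to $v$. Then $Q_vQ_{v'}$ gives an element of $\Lambda$
in $(0,1)$. Its powers tend to zero, so $\Lambda=\R$. Hence every linear map
between two lines spanned by exposed vectors is realisable.

Let $D\subset Z^m$ be compact and let $v_1,\dots,v_k\in E$ be a basis. Consider
the continuous functions $\phi:D\to\R$ for which $\phi\,v$ is realisable. They
include the functions $y\mapsto\langle y_j,v_i\rangle$, and so all affine
functions. They are closed under $\max$, $\min$ and uniform limits. By the
lattice form of the Stone--Weierstrass theorem, they are all the continuous
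functions on $D$.

Finally, write a given map as $F=\sum_i\phi_iv_i$, and put
$F_I=\sum_{i\in I}\phi_iv_i$. We have shown that $F_I$ is realisable when
$|I|=1$. If $I$ contains distinct $i$ and $j$, then $F_I$ is the meeting point
of the lines $F_{I\setminus\{i\}}+\R v_i$ and $F_{I\setminus\{j\}}+\R v_j$.
Claim~\ref{cl:basic}(c) and induction on $|I|$ complete the proof.
\end{proof}

\subsection{The reduction}\label{sec:reduction}

\begin{proof}[Proof of Theorem~\ref{thm:hard}]
Membership in PPAD was noted in the preliminaries. We prove hardness in three
steps.

\medskip\noindent\emph{Step 1: weighted games on a normed space $Z$ that is not
$\ell_1$.}
Fix a redundant $v\in E$ and put $\eta=1/100$. Write $[t]=\min(1,\max(0,t))$.
For numbers $a,a'\in[0,1]$, we associate the function $[2-3\max(a,a')]$ with the
output of a NOR, and the functions $[9a-3]$ and $[9a-5]$ with the two outputs of
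a PURIFY. By~\eqref{eq:arith}, there are three fixed circuits that realise these
functions on the segment $[0,v]$ with accuracy $\eta$. Let $\delta_0\le\eta$ be
a common tolerance.

We need one more gate, the \emph{latch}, whose cost is
\[
M(\|x\|+\|x-v\|)+\|x-y\|.
\]
The convex function $\psi(x)=\|x\|+\|x-v\|-1$ is nonnegative. Since $v$ is
exposed and $\ell_v(x)+\ell_v(v-x)=1$, it vanishes exactly on $[0,v]$. Let
$r(x)$ be the distance from $x$ to this segment in the norm $\|\cdot\|$. By
compactness and convexity, there is a $\kappa>0$ with $\psi(x)\ge\kappa r(x)$
whenever $r(x)\ge\delta_0$. Take $M\ge\max(1,2/\kappa)$. A latch with
$r(x)\ge\delta_0$ can then save at least $M\kappa r(x)-r(x)\ge\delta_0$ by
moving to the segment, wherever $y$ is. Fix $\delta>0$ with
$(2M+1)\delta<\delta_0$.

Given an instance of \textsc{Pure-Circuit}, create a latch for each node $u$.
Its neighbour is the output of a copy of the circuit associated with $u$. The
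inputs of this copy are the latches of the inputs of the constraint that outputs
$u$. The game has linear size and constant degrees, and its gates come from a
fixed finite list.

Let $z$ be a $\delta$-equilibrium. Each latch $z_u$ is within $\delta_0$ of
$a_uv$ for some $a_u\in[0,1]$. Let $b_u$ be the function associated with $u$,
evaluated at the $a$-values of its inputs. The neighbour $y$ of the latch is
then within $\eta$ of $b_uv$. Comparing $z_u$ with the deviation $b_uv$, at
which $\psi$ is zero, gives $\|z_u-y\|\le\eta+\delta_0$. So
$\|z_u-b_uv\|\le3\eta$.

Take any numbers $t_u$ with $|t_u-\ell_v(z_u)|\le\eta$. They satisfy
$|t_u-a_u|\le2\eta$ and $|t_u-b_u|\le4\eta$. Give $u$ the value $0$ if
$t_u\le1/4$, the value $1$ if $t_u\ge3/4$, and $\bot$ otherwise. A node with
value $0$ has $a_u\le1/3$, and a node with value $1$ has $a_u\ge2/3$. A node
with $b_u\in\{0,1\}$ has value $b_u$. Moreover, for every $a$, either $[9a-3]=1$
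or $[9a-5]=0$. So all NOR and PURIFY constraints are satisfied.

\medskip\noindent\emph{Step 2: restricting the players to $K$.}
We magnify $K$ around a suitable point $o$. If the norm is not $\ell_1$ in any
coordinates, let $o$ be an interior point and put $\nu=0$.

Otherwise, use coordinates in which the norm is $\ell_1$. A convex body is the
intersection of its supporting half-spaces at those boundary points where the
supporting half-space is unique~\cite[Theorem~18.8]{Rock}. As $K$ is not
pairwise $\ell_1$, one of these half-spaces involves three or more coordinates.
Write it as $\nu\cdot(x-o)\le0$, where $o$ is the boundary point,
$\nu_1\nu_2\nu_3\ne0$ and $\max_t|\nu_t|=1$.

In both cases put
\[
H=\{x:\nu\cdot x\le0\},\qquad Z=\{x:\nu\cdot x=0\},\qquad
K_\lambda=\lambda(K-o).
\]
The sets $K_\lambda$ increase with $\lambda>0$, and their union is a dense
subset of $H$. There is a linear projection $\pi$ onto $Z$ with
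$\|x-\pi x\|=|\nu\cdot x|$. It is the identity in the first case, and in the
second it changes only one coordinate $t$ with $|\nu_t|=1$.

The norm on $Z$ is not $\ell_1$. This needs proof only in the second case. The
vectors
\[
e_1/\nu_1-e_2/\nu_2,\qquad e_2/\nu_2-e_3/\nu_3,\qquad e_3/\nu_3-e_1/\nu_1
\]
lie in $Z$, are pairwise non-parallel, and sum to zero. After normalisation, the
first is exposed in $Z$ by
$\operatorname{sgn}(\nu_1)x_1-\operatorname{sgn}(\nu_2)x_2$, and similarly for
the others. In an $\ell_1$ space, pairwise non-parallel exposed vectors are
linearly independent. So Step~1 applies to $Z$.

Normalise each of its gates $g$ to have total weight one, and let $R_0$ bound
the norms of all their preferred strategies. If $g$ puts total weight $P$ on
preferred strategies, then wherever its neighbours are,
\[
g(x;y)-g(0;y)\ge P(\|x\|-2R_0)-\tfrac P2\|x\| .
\]
Hence every minimiser of $g(\cdot;y)$ over $Z$ has norm at most $R=4R_0$.

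Next we push the players from $H$ onto $Z$. We construct a function
$\beta(x)=\text{constant}+\sum_sq(s)\|x-s\|$, with finitely many $s\in H$ and
$q(s)\ge0$, that equals $-\nu\cdot x$ when $\|x\|\le R+1$. If $\nu=0$, take
$\beta=0$. Otherwise, consider the sign vectors $\sigma$ for which
$\sigma_1\nu_1,\sigma_2\nu_2,\sigma_3\nu_3$ do not all have the same sign. For
each such $\sigma$ there is an $s\in H$ with $\sigma_ts_t\ge R+1$ for all $t$:
make a coordinate with $\sigma_t\nu_t<0$ large enough in absolute value. Then
$\|x-s\|=\|s\|-\sigma\cdot x$ when $\|x\|\le R+1$. These sign vectors are closed
under negation. They span the space, because for each $t$ two of them differ
only in coordinate $t$. So $\nu$ is a nonnegative combination of them, which
gives $\beta$.

By convexity, $\beta(x)\ge-\nu\cdot x=|\nu\cdot x|$ on all of $H$. Replace each
gate $g$ by $\hat g=g+2\beta$. Since $g$ is $1$-Lipschitz in $x$,
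\begin{equation}\label{eq:push}
\hat g(x;y)\ge g(\pi x;y)+|\nu\cdot x|\qquad\text{for all }x\in H.
\end{equation}
Also $\hat g=g$ at every minimiser of $g(\cdot;y)$ over $Z$.

Let $\tau>0$ be small. Choose $\lambda$ so that $K_\lambda$ comes within $\tau$
of every preferred strategy, and of every point of $Z$ of norm at most $R$. Move
each preferred strategy by at most $2\tau$, to a point of $K_\lambda$ that
corresponds to a rational point of $K$. We now have a game on $K_\lambda$. Let
$z$ be a $\tau$-equilibrium of it. A player with gate $g$ and neighbours at $y$
can deviate to within $\tau$ of a minimiser of $g(\cdot;y)$ over $Z$. So
by~\eqref{eq:push},
\[
g(\pi z_i;y)+|\nu\cdot z_i|\ \le\ \hat g(z_i;y)\ \le\
\min_{x\in Z}g(x;y)+O(\tau),
\]
where the constant depends on $\beta$, but not on $\tau$, $\lambda$ or the
instance. Thus every player is within $O(\tau)$ of her projection, and her
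projection is an $O(\tau)$-best response in $Z$ to $y$. Projecting the
neighbours as well, we find that $\pi z$ is an $O(\tau)$-equilibrium of the game
of Step~1. Fix $\tau$ so that it is a $\delta$-equilibrium.

The map $x\mapsto o+x/\lambda$ turns our game into a game on $K$. Put
$\varepsilon_1=\tau/\lambda$. Every $\varepsilon_1$-equilibrium of this game
gives a solution of \textsc{Pure-Circuit}. The solution can be read off in
polynomial time, since $\ell_v(\pi z_u)$ is a fixed affine function of the
position in $K$, and a fixed rational affine function approximates it to within
$\eta$ on $K$.

\medskip\noindent\emph{Step 3: removing the weights.}
We simulate weights by copies of players. Best responses need not be unique, so
we must also make the copies agree.

Let $\tau\in(0,1)$ be a new small constant. Let $S\subset K$ be a finite set of
rational points that comes within $\tau$ of every point of $K$. Change the
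normalised weights of each of the finitely many kinds of player by at most
$\tau$ in total, so that they are rational, they sum to one, and every point of
$S$ is a preferred strategy of weight at least $\theta$, for some
$\theta\in(0,1]$. Let $N$ be a common multiple of the denominators with
$\alpha\le\tau(1-\alpha)N$.

Replace each player $i$ by $N$ \emph{clones}, all with the same preferred
strategy in $S$. For each $s$, add $Np_i(s)$ \emph{auxiliary} players who prefer
$s$ and have no out-neighbours. Every clone of $i$ has an edge to each of these
auxiliary players, and to the first $Nw_{ij}$ clones of each $j\in N_i$. This is
an unweighted game with parameter $\alpha$ and constant degrees.

Put $\varepsilon=\theta\tau$ and consider an $\varepsilon$-equilibrium. Each
auxiliary player is within $\tau$ of her preferred strategy. All clones of $i$
have the same normalised cost function $c$. Suppose two of them are at $x$ and
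$x'$, with midpoint $m\in K$. Auxiliary players within $2\tau$ of $m$ have total
weight at least $\theta/2$ in $c$. For such a player at $y$,
\[
\|x-y\|+\|x'-y\|-2\|m-y\|\ge\|x-x'\|-4\tau .
\]
For any $y$ at all, the left side is nonnegative. Hence
\[
2\varepsilon\ \ge\ c(x)+c(x')-2c(m)\ \ge\
\tfrac\theta2\bigl(\|x-x'\|-4\tau\bigr),
\]
and so $\|x-x'\|\le8\tau$.

Now pick one clone of each player. A clone's own preferred strategy has
normalised weight at most $\tau$. By (P1) and (P2), the chosen clones form an
$O(\tau)$-equilibrium of the game of Step~2, where the constant depends only on
$\diam K$. Fix $\tau$ so that this is an $\varepsilon_1$-equilibrium. Neither
$\tau$ nor $\theta$ depends on $\alpha$, and the theorem follows.
\end{proof}

The theorem carries over to discrete preference games in the original sense,
with a fixed finite set of strategies.

\begin{corollary}
Let $K$ and $\varepsilon$ be as in Theorem~\ref{thm:hard}. Let $L\subset K$ be a
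finite set of rational points that comes within $\varepsilon/8$ of every point
of $K$. Then every directed game on $L$ has an $(\varepsilon/2)$-equilibrium,
and finding one is PPAD-complete, even for unweighted games of constant degree.
\end{corollary}

\begin{proof}
Given a game on $L$, find an $(\varepsilon/8)$-equilibrium on $K$ and round it
to $L$. By (P1) the result is an $(\varepsilon/2)$-equilibrium. For hardness,
round the preferred strategies of a game on $K$ to $L$. An
$(\varepsilon/2)$-equilibrium on $L$ has regret at most $5\varepsilon/8$ against
deviations in $K$. By (P1), it is an $\varepsilon$-equilibrium of the original
game.
\end{proof}

\subsection{Exact equilibria in the plane}

The class FIXP captures the exact computation of fixed points of maps given by
algebraic circuits. Finding a Nash equilibrium of a three-player game is
complete for it~\cite{EY}. A norm is \emph{strictly convex} if
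$\|x-a\|+\|x-b\|=\|a-b\|$ holds only for $x$ on the segment $[a,b]$. For such
norms we can compute exactly. We combine Fagnano's observation that the median
of a convex quadrilateral is the crossing of its diagonals
(see~\cite{Plastria}) with ruler constructions in the style of von Staudt.

\begin{theorem}
Let $K$ be a two-dimensional convex space with a strictly convex norm. Computing
an exact equilibrium of a weighted directed game on $K$, with several preferred
strategies allowed per player, is FIXP-hard.
\end{theorem}

\begin{proof}
We first allow all points of the plane as strategies. A player with unit weights
on $a,b,c,d$, where the segments $[a,b]$ and $[c,d]$ meet in a single point, has
that point as her unique best response. A player with unit weights on three
collinear points has the middle one as her unique best response. Each of these
points may be a neighbour or a preferred strategy.

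The projective map $\Pi(x,y)=(x,y)/(1+y)$ is injective on the half-plane $y>-1$,
sends segments to segments, and fixes the $x$-axis. It sends a ray with
direction $(c,1)$ to a segment with missing endpoint $(c,1)$. We describe
positions by their preimages under $\Pi$. A player can thus also take crossings
with upward rays of a fixed direction. A number $t$ is represented by $(t,0)$.
We assume that a bound $B\ge1$ on the absolute values of the numbers is known,
and build the following operations.

\begin{itemize}
\item \emph{Reading a point.} Let $(x,y)$ have bounded $x$ and $-1<y\le1$. Its
ray with direction $(c,1)$ crosses a long fixed segment of the line $y=1$ at
$(x+c(1-y),1)$. The segment from there to a fixed point $(b,-1/2)$ crosses a
long fixed segment of the $x$-axis at the number $(x+c(1-y)+2b)/3$.

\item \emph{Affine functions.} The ray from $(t,0)$ with direction $(4B,1)$
crosses the segment from $(2B,0)$ to $(2B,1)$ at height $1/2-t/(4B)$. Reading
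this point with suitable $c$ and $b$ gives any rational affine function of $t$.

\item \emph{Sums.} After affine maps with a common slope, we may assume that
$s\in[-1,-1/2]$ and $t\in[1/2,1]$. The rays from $(s,0)$ and $(t,0)$ with
directions $(1,1)$ and $(-1,1)$ cross at $((s+t)/2,(t-s)/2)$. Read this point
with $c=0$, and apply an affine function.

\item \emph{Products.} If $0<t<s$, the vertical ray from $(t,0)$ crosses the
segment from $(s,0)$ to $(0,1)$ at $(t,1-t/s)$. Reading with $c=1$, followed by
affine functions and a sum, gives $t/s$. For $s,t\in[1,2]$ we can therefore
compute $q=(1/2)/s$, and then $(t/16)/q=st/8$. General products reduce to this
case by affine functions and sums.

\item \emph{Maxima and minima.} Take the middle one of $s$, $t$ and $\pm B$.
\end{itemize}

Given a three-player game with $k$ pure strategies in all, let $U(t)$ be the
vector of expected payoffs of the pure strategies, as a polynomial map on
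$[0,1]^k$. Let $F(t)$ be the Euclidean projection of $t+U(t)$ onto the product
of the three simplices. The fixed points of $F$ are exactly the Nash
equilibria~\cite{EY}. The projection of a vector $y$ onto a simplex has
coordinates $\max(y_j-\theta,0)$, where $\theta$ is the maximum over $m$ of
$(\Sigma_m-1)/m$, and $\Sigma_m$ is the sum of the $m$ largest entries of $y$.
Using a sorting network, $F$ is thus computed by polynomially many of our
operations. All intermediate values have a bound $B$ of polynomial bit length,
and all fixed points used in the operations have polynomial bit length too.

For each coordinate $j$, add a latch with weight $M$ on each of $(0,0)$ and
$(1,0)$, and weight one on the player who outputs $F_j$. As in Step~1 above, a
large constant $M$ keeps her best response close to this segment, wherever her
neighbour is. In particular it is $\Pi(x,y)$ for some $|x|\le2$ and
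$|y|\le1/2$. Read off $x$, clip it to $[0,1]$, and use the result as the input
$t_j$.

In any equilibrium the inputs represent some $t\in[0,1]^k$ exactly, and so the
outputs are exactly $(F_j(t),0)$. This point is on the latch's segment, so it is
her unique best response. Hence $t=F(t)$.

Finally, shrink and translate the construction by rational amounts so that all
preferred strategies lie in $K$. Each best response or deviation used above lies
in the convex hull of the player's neighbours and preferred strategies, so the
argument holds in $K$. Each $t_j$ is a rational affine function of one
coordinate of the equilibrium, as reductions for FIXP require.
\end{proof}

\section{Algorithms for Exact and Approximate Equilibria}

Both algorithms in this section allow weighted directed neighbourhood graphs,
and several preferred strategies per player.

\subsection{An algorithm for pairwise $\ell_1$ spaces}

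For a product of paths, Lolakapuri et al.~\cite{LBNPD} solve each coordinate
separately, starting all players at a root and moving them away from it. When
$K$ is not a product, separate solutions need not combine to points of $K$. We
therefore run all coordinates in step, from a common root and with a common rule
for ties. The link between medians and constraints on two coordinates is
familiar from universal algebra~\cite{BP}.

\begin{algorithm}[ht]
\caption{Pairwise $\ell_1$ Algo}\label{alg:pair}
\begin{algorithmic}[1]
\Require A game with $n$ players on a pairwise $\ell_1$ space $K$, and a
rational point $r\in K$.
\State Scale all weights to even integers. Give each player an extra weight of
$1$ on $r$.
\State Set $z_i\gets r$ for each player $i$.
\For{$n$ rounds}
\State Move all players simultaneously to their coordinatewise weighted medians.
\EndFor
\end{algorithmic}
\end{algorithm}

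\begin{theorem}
On a pairwise $\ell_1$ space, Algorithm~\ref{alg:pair} returns an equilibrium in
polynomial time.
\end{theorem}

\begin{proof}
Each player's total weight is odd. So in each coordinate $t$ her median $m_t$ is
unique, more than half of her weight is on points $y$ with $y_t\ge m_t$, and
more than half is on points with $y_t\le m_t$.

The players stay in $K$. Let $bx_t+b'x_{t'}\le c$ be one of the defining
inequalities. More than half of a player's weight is on points with
$by_t\ge bm_t$, and more than half is on points with $b'y_{t'}\ge b'm_{t'}$.
Some point $y$ has both properties, and $y\in K$ by induction. Hence
$bm_t+b'm_{t'}\le c$.

Next, fix a coordinate $t$ and a threshold $\theta>r_t$. Let $A_q$ be the set of
players with $z_{i,t}\ge\theta$ after $q$ rounds. A player is in $A_{q+1}$ if
and only if more than half of her weight is on players in $A_q$ and on preferred
strategies $s$ with $s_t\ge\theta$. So $A_{q+1}$ is a fixed monotone function of
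$A_q$. Since $A_0$ is empty, the sets increase and $A_{n+1}=A_n$. The same holds
for the sets $\{i:z_{i,t}\le\theta\}$ with $\theta<r_t$. Together these sets
determine the profile, so a further round would move nobody.

Finally, let $W$ be a player's total weight without the extra unit, which is
even. In each coordinate, the weight strictly on either side of her is an
integer less than $(W+1)/2$, and so at most $W/2$. She is therefore at a median
for her original weights as well, and this minimises her cost. Every coordinate
that occurs is a coordinate of $r$ or of a preferred strategy, so the running
time is polynomial.
\end{proof}

Together with Theorem~\ref{thm:hard}, this proves the dichotomy.

\subsection{An approximation algorithm for general metrics}

The second algorithm settles a player once two thirds of her weight is on points
that will no longer move. The players who are never settled form a cohesive set
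in the sense of Morris~\cite{Morris}, and are content to agree with one another.

\begin{algorithm}[ht]
\caption{General Metric Algo}\label{alg:two}
\begin{algorithmic}[1]
\Require A game on a finite or compact metric space, and any strategy $o$.
\State Mark all players as unsettled.
\While{some unsettled player $i$ has weight at least $2W_i/3$ on preferred
strategies and settled players}
\State Let $f_i$ be the part of her cost that comes from these. Settle her at a
minimiser of $f_i$.
\EndWhile
\State Place all unsettled players at $o$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}
On any finite or compact metric space, Algorithm~\ref{alg:two} returns a
$2$-approximate equilibrium after at most $n$ median computations. For a finite
space given as part of the input, it runs in polynomial time.
\end{theorem}

\begin{proof}
Each player is settled at most once, and in a finite space a median is found by
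trying all points. Write $c_i(x)$ for the cost of strategy $x$ against the final
profile, and let $y$ be any deviation.

Suppose that $i$ was settled at $x$. Let $A$ be the total weight in $f_i$, and
let $U=W_i-A\le A/2$. By the triangle inequality,
$A\,d(x,y)\le f_i(x)+f_i(y)\le2f_i(y)$. The remaining terms of her cost differ
between $x$ and $y$ by at most $U\,d(x,y)$. Hence
\[
c_i(x)\le c_i(y)+U\,d(x,y)\le c_i(y)+f_i(y)\le2c_i(y).
\]

Suppose instead that $i$ was never settled, and define $f_i$, $A$ and $U$ at the
end of the loop. Then $A<2U$, and all her unsettled neighbours are at $o$. Hence
\[
c_i(o)=f_i(o)\le f_i(y)+A\,d(o,y)\le2\bigl(f_i(y)+U\,d(o,y)\bigr)=2c_i(y).
\qedhere
\]
\end{proof}

\subsection*{Conclusion}

Unless PPAD has polynomial-time algorithms, the convex spaces on which directed
preference games can be solved efficiently are exactly the products of paths cut
by constraints on pairs of coordinates. On any other convex space, attraction
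alone is enough to subtract, and so to encode a hard fixed point problem.

Several questions remain. Our $\varepsilon$ and our degree bound come from
compactness arguments and are not explicit. For the Euclidean plane, where
between $1+\varepsilon$ and $2$ does approximation become easy? Is the factor
$2$ the best possible for existence in general metric spaces? Finally, are exact
equilibria FIXP-hard for every semialgebraic norm that is not polyhedral?

\end{document}
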